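# Multiway Cuts and Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multicut Lemma of Meilă and Xu says that a clustering on which the $K$ leading eigenvectors of the random walk are piecewise constant has the smallest $K$-way normalized cut. We prove it, with uniqueness, by one orthogonal projection and one application of Jensen's inequality. The proof compares the two clusterings directly. It does not use or reprove Ky Fan's principle, and it never computes the value of the optimum. The same two steps also establish optimality in cases where the spectral relaxation is not tight.

## 1 Introduction

Minimizing the multiway normalized cut (*MNCut*) is NP-hard. Meilă and Xu [11, Theorem 7] identified a case in which eigenvectors solve the problem exactly: if the $K$ leading eigenvectors of the transition matrix are constant on each of $K$ clusters, then these clusters are optimal. This *Multicut Lemma* extends the two-way result of Shi and Malik [13].

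The proofs known to us all pass through the number $K-\lambda_1-\dots-\lambda_K$. They show that it is a lower bound for every clustering, and then that the given clustering attains it. The lower bound is a statement about $K$ orthonormal vectors at once, and it is where most of the work lies.

Neither step is needed. First, we prove the Multicut Lemma from an inequality about a single set: averaging the density of any set over the given clusters produces a convex combination of their densities, to which Jensen's inequality applies. The whole proof is Appendix A, and the only theorem it quotes is the spectral theorem for symmetric matrices. Second, we recover the spectral lower bound as a by-product. Third, we show that the argument still works in cases where no clustering attains that bound.

## 2 Normalized cuts – notation and previous results

Let $V$ be a set of $n$ points with similarities $S_{ij}=S_{ji}\ge 0$. As in [11], the volumes $D_i=\sum_j S_{ij}$ are assumed positive, and $D$ is the diagonal matrix they form. For $A,B\subseteq V$, write $1_A$ for the indicator vector of $A$ and

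$$\operatorname{Vol}A=\sum_{i\in A}D_i,\qquad Cut(A,B)=\sum_{i\in A}\sum_{j\in B}S_{ij}.$$

**The random walk** The transition matrix is $P=D^{-1}S$. Orthogonality always refers to the inner product $\langle x,y\rangle=x^TDy$. Since $\langle x,Py\rangle=x^TSy$, the matrix $P$ is self-adjoint for this inner product. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$.

**The MNCut criterion** A clustering $\Delta$ is a partition of $V$ into nonempty sets. Its multiway normalized cut is

$$MNCut(\Delta)=\sum_{C\in\Delta}(1-P_{CC}),\qquad P_{CC}=\frac{Cut(C,C)}{\operatorname{Vol}C}.\tag{1}$$

Only one clustering has $n$ clusters, so we assume throughout that the number of clusters is $K<n$.

**Piecewise constant vectors** A vector is *piecewise constant* w.r.t. $\Delta$ if it is constant on each cluster. We call $P$ *block stochastic* w.r.t. $\Delta$ if $P1_B$ is piecewise constant for every $B\in\Delta$. This is the notion of [10, 11], without their nonsingularity requirement.

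### 2.1 Earlier proofs

Meilă and Xu relax the cluster indicators to arbitrary orthonormal vectors and solve the relaxed problem with Lagrange multipliers. They then evaluate the given clustering through the trace of an aggregated transition matrix. The same relaxation appears in [2, 14], and its solution is Ky Fan's maximum principle [7]. One can instead quote eigenvalue interlacing for quotient matrices [8] (see [1] for a recent use), which is a stronger result.

The simplest complete argument we know uses the linear programming proof of Fan's principle (see [12], and [5] for the same weights in recent work on partitions). Take an orthonormal eigenbasis $v^1,\dots,v^n$ and put $a_j=\sum_{C\in\Delta}\langle 1_C,v^j\rangle^2/\operatorname{Vol}C$. Then:

1. Expansion in the eigenbasis gives $\sum_C P_{CC}=\sum_j\lambda_ja_j$.
2. Bessel's inequality for the normalized indicators gives $a_j\le1$.
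3. Parseval's identity for the eigenbasis gives $\sum_j a_j=K$.
4. Maximizing under these constraints gives $\sum_j\lambda_ja_j\le\lambda_1+\dots+\lambda_K$.
5. A separate evaluation shows that the given clustering attains this value.

Uniqueness comes from the equality case of step 4. This is the argument that we set out to simplify.

## 3 The Multicut Lemma is a consequence of convexity

**Theorem 1 (Multicut Lemma [11])** *Let $\Delta^*$ be a clustering with $K$ clusters. Suppose that $P$ has $K$ linearly independent eigenvectors, with eigenvalues $\lambda_1,\dots,\lambda_K$, that are piecewise constant w.r.t. $\Delta^*$. Then*

$$MNCut(\Delta^*)\le MNCut(\Delta)$$

*for every clustering $\Delta$ with $K$ clusters. If $\lambda_K>\lambda_{K+1}$, equality holds only for $\Delta=\Delta^*$.*

The statement in [11] also assumes that $\lambda_1,\dots,\lambda_K$ are nonzero. We do not need this, and we use the eigengap only for uniqueness.

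The proof, in Appendix A, shows that every nonempty set $C\subseteq V$ satisfies

$$P_{CC}-\lambda_K\;\le\;\sum_{A\in\Delta^*}\frac{\operatorname{Vol}(A\cap C)}{\operatorname{Vol}A}\,(P_{AA}-\lambda_K).\tag{2}$$

Think of $P_{CC}-\lambda_K$ as the score of $C$, and let each cluster of $\Delta^*$ share its score among its points in proportion to their volumes. Inequality (2) says that no set scores more than the total share of its points. Every clustering uses each point exactly once, so none has a higher total score than $\Delta^*$.

The same proof gives the two results that accompany the theorem in [11], Lemma 6 and Corollary 8. They are derived in Appendix B and play no part in the proof of Theorem 1.

**Corollary 2 (The spectral lower bound [11])** *For any $S$, every clustering $\Delta$ with $K$ clusters satisfies $MNCut(\Delta)\ge l(K)=K-\sum_{k=1}^K\lambda_k$. The clustering $\Delta^*$ of Theorem 1 attains this bound.*

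## 4 Convexity is needed only between pairs of clusters

For a quadratic form, Jensen's inequality holds for combinations of given points as soon as the form is convex along the segment between each two of them. The hypothesis of Theorem 1 can therefore be weakened at almost no cost. For distinct clusters $A,B\in\Delta^*$, define

$$\tau_{AB}=\frac{P_{AA}\operatorname{Vol}B+P_{BB}\operatorname{Vol}A-2\,Cut(A,B)}{\operatorname{Vol}A+\operatorname{Vol}B},\qquad \tau=\min_{A\ne B}\tau_{AB}.\tag{3}$$

Expanding shows that $\tau_{AB}$ is the Rayleigh quotient $x^TSx/x^TDx$ at $x=1_A/\operatorname{Vol}A-1_B/\operatorname{Vol}B$.

**Theorem 3 (Pairwise Multicut Lemma)** *Let $P$ be block stochastic w.r.t. $\Delta^*$, with $|\Delta^*|=K\ge2$. Let $\rho$ be the largest eigenvalue of $P$ on the orthogonal complement of the piecewise constant vectors. If $\rho\le\tau$, then $\Delta^*$ minimizes MNCut among clusterings with $K$ clusters. If $\rho<\tau$, it is the only minimizer.*

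The proof is in Appendix C. Under the hypothesis of Theorem 1 we have $\rho=\lambda_{K+1}\le\lambda_K\le\tau$, so that case is included.

When all volumes are equal, the condition $\rho\le\tau$ is essentially the block stochastic case of the semidefinite certificate for $k$-means of Iguchi, Mixon, Peterson and Villar [9, Theorem 7]. We therefore claim only the elementary derivation, not the condition.

**An example where the relaxation is not tight** Take eight points in four clusters $A_k=\{k^+,k^-\}$, $k=1,\dots,4$. The nonzero similarities are:

- $w>0$ between $k^+$ and $k^-$;
- $2$ within each of the pairs $\{1^+,2^+\}$, $\{1^-,2^-\}$, $\{3^+,4^+\}$, $\{3^-,4^-\}$;
- $1$ between each point of $A_2$ and each point of $A_3$, and likewise for $A_4$ and $A_1$.

Every point has volume $d=w+4$. On piecewise constant vectors, $S$ acts as $wI$ plus twice the adjacency matrix of a 4-cycle, with eigenvalues $w+4,\,w,\,w,\,w-4$. On their orthogonal complement it acts as $-wI$ plus twice the adjacency matrix of a perfect matching, with eigenvalues $-w\pm2$. Hence $\rho=(2-w)/d$, and (3) gives $\tau=(w-2)/d$.

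Theorem 1 applies to $\Delta^*=\{A_1,\dots,A_4\}$ only for $w\ge3$, whereas Theorem 3 applies for all $w\ge2$. The second range is exact, because for $w<2$ the four pairs of similarity $2$ form a better clustering. For $2\le w<3$ the clustering $\Delta^*$ is optimal although

$$MNCut(\Delta^*)-l(4)=\frac{6-2w}{d}>0.$$

In this range, optimality cannot be proved by matching the spectral lower bound.

## 5 Discussion

The argument in Section 2.1 is already short, and the gain here is mainly in what the proof requires. That argument handles two orthonormal systems, bounds the row and column sums of their squared inner products, solves an auxiliary optimization problem and evaluates the optimum. Ours looks at one set at a time and consists of the two inequalities in (6). It uses the spectrum only to find the sign of one quadratic form on a subspace and on its complement. The example in Section 4 shows that it is not a rewording of Fan's principle.

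Several ingredients come from earlier work. Subtracting $\lambda_K$ is the usual way to carry out step 4 of Section 2.1. Diagonal shifts also underlie the equivalence between normalized cuts and weighted kernel $k$-means [6]. Our Jensen step amounts to the nonnegativity of a weighted $k$-means distortion, a quantity that Bach and Jordan [2] connected with normalized cuts. Comparing two partitions through their overlaps is standard for block models [3], and Boedihardjo, Deng and Strohmer [4] use it in a longer direct proof of a different optimality condition for the ratio cut. We have not seen these ingredients combined into the proof below.

## A Proof of Theorem 1 (Multicut Lemma)

Let $H$ be the space of vectors that are piecewise constant w.r.t. $\Delta^*$. It has dimension $K$, so the $K$ given eigenvectors span it. The self-adjoint matrix $P$ therefore preserves both $H$ and $H^\perp$, with eigenvalues $\lambda_1,\dots,\lambda_K$ on $H$ and $\lambda_{K+1},\dots,\lambda_n$ on $H^\perp$. Put $t=\lambda_K$ and

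$$Q(x)=\langle x,(P-tI)x\rangle=x^TSx-t\,x^TDx.$$

Then $Q$ is nonnegative, hence convex, on $H$, and

$$Q(g+h)=Q(g)+Q(h)\le Q(g)\qquad\text{for } g\in H,\ h\in H^\perp.\tag{4}$$

For a nonempty set $C$, let $f_C=1_C/\operatorname{Vol}C$ be its density, so that $\operatorname{Vol}C\cdot Q(f_C)=P_{CC}-t$. The orthogonal projection of $f_C$ on $H$ is the convex combination

$$g_C=\sum_{A\in\Delta^*}\frac{\operatorname{Vol}(A\cap C)}{\operatorname{Vol}C}\,f_A,\tag{5}$$

because $f_C$ and $g_C$ both have inner product $\operatorname{Vol}(A\cap C)/\operatorname{Vol}C$ with $1_A$ for each $A\in\Delta^*$. By (4) and Jensen's inequality,

$$Q(f_C)\;\le\;Q(g_C)\;\le\;\sum_{A\in\Delta^*}\frac{\operatorname{Vol}(A\cap C)}{\operatorname{Vol}C}\,Q(f_A).\tag{6}$$

Multiplying by $\operatorname{Vol}C$ gives (2), and summing (2) over $C\in\Delta$ gives

$$\sum_{C\in\Delta}(P_{CC}-t)\;\le\;\sum_{A\in\Delta^*}(P_{AA}-t).$$

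Both sums have $K$ terms, so $MNCut(\Delta)\ge MNCut(\Delta^*)$.

If $\lambda_K>\lambda_{K+1}$, the inequality in (4) is strict for $h\ne0$. Equality of the two cuts then forces $f_C\in H$ for every $C\in\Delta$, so each $C$ is a union of clusters of $\Delta^*$. Both clusterings have $K$ clusters, hence $\Delta=\Delta^*$. Q.E.D.

## B Proof of Corollary 2

For arbitrary $S$, let $H$ be the span of orthonormal eigenvectors $v^1,\dots,v^K$ with eigenvalues $\lambda_1,\dots,\lambda_K$. Keep $t$, $Q$ and $f_C$ as in Appendix A. Again $Q$ is convex on $H$ and satisfies (4).

The projection of $f_{\{i\}}$ on $H$ is $z_i=\sum_{k\le K}v^k_i\,v^k$. Since $f_C=\sum_{i\in C}(D_i/\operatorname{Vol}C)\,f_{\{i\}}$, projection and Jensen's inequality give

$$P_{CC}-t\;\le\;\sum_{i\in C}D_i\,Q(z_i)=\sum_{k=1}^K(\lambda_k-t)\sum_{i\in C}D_i\,(v_i^k)^2.\tag{7}$$

Summing over $C\in\Delta$ and using $\langle v^k,v^k\rangle=1$, we obtain $\sum_C P_{CC}\le\sum_{k\le K}\lambda_k$. This is the lower bound.

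In the setting of Theorem 1, take $H$ to be the space of piecewise constant vectors. By (5), $z_i=f_A$ whenever $i\in A\in\Delta^*$. Hence (7) is an equality for every cluster of $\Delta^*$. Q.E.D.

## C Proof of Theorem 3 (Pairwise Multicut Lemma)

Use the notation of Appendix A, now with $t=\tau$. Being block stochastic, $P$ preserves $H$, and being self-adjoint, it also preserves $H^\perp$. Since $\rho\le t$, relation (4) holds. It is strict for $h\neq0$ if $\rho<\tau$. This gives the first inequality in (6).

For any quadratic form $Q$ and any weights $a_A$ with sum $1$, expanding the right side shows that

$$\sum_A a_A\,Q(f_A)-Q\Big(\sum_A a_Af_A\Big)=\frac12\sum_{A,B}a_Aa_B\,Q(f_A-f_B).\tag{8}$$

For $A\neq B$ we have $Q(f_A-f_B)=(\tau_{AB}-\tau)\,\langle f_A-f_B,f_A-f_B\rangle\ge0$. Taking $a_A=\operatorname{Vol}(A\cap C)/\operatorname{Vol}C\ge 0$ in (8) gives the second inequality in (6). Optimality and uniqueness follow from (6) exactly as in Appendix A. Q.E.D.
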